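# Knightian Robustness of Multi-Parameter Domains: Welfare Loss $\delta^{2/3}$, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *Knightian* player knows only a set of candidates for his own valuation, and is assumed only to avoid dominated strategies. We ask how much social welfare must be lost when there are $N$ allocations, values lie in $[0,1]$, and any two candidates of a player differ by at most $\delta$ on each allocation.

For a fixed number of players and known $\delta$, we construct in every such domain a finite randomized mechanism, using large side bets, that loses $O(\delta^{2/3}\log N)$. The exponent is optimal: in the unrestricted domain with at least two players, small $\delta$ and $N\ge\delta^{-1/2}$, every finite mechanism loses $\Omega((\delta/\log(1/\delta))^{2/3})$. In the same domain, every bounded or continuous dominant-strategy truthful mechanism loses $\Omega(\sqrt\delta)$.

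# 1 Introduction

Chiesa, Micali and Zhu [CMZ14a] prove that single-parameter domains are robust to Knightian uncertainty. In any weakly dominant-strategy truthful mechanism, a player's undominated reports lie between his lowest and highest candidate values. The welfare loss of the VCG mechanism is therefore linear in the uncertainty $\delta$. A linear bound also holds for the Vickrey multi-unit auction with non-increasing marginal values [CMZ15].

General domains behave differently. In a combinatorial auction of $m$ goods, VCG can lose $(2^m-3)\delta$, which may be almost all of the welfare [CMZ14b]. Its loss becomes small again if the players minimize regret [CMZ14c], but that is a stronger behavioral assumption. These results leave open how well the best mechanism can do in undominated strategies, and whether it can be taken to be truthful.

In this paper we answer both questions, up to logarithmic factors, for a fixed number of players. Among guarantees that depend polylogarithmically on the number of allocations, the best exponent of $\delta$ is $2/3$. Truthful mechanisms satisfying a mild regularity condition cannot do better than $1/2$. Thus a designer who faces Knightian players gains a polynomial factor by asking for more than a valuation.

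**Related work.** Bounded mechanisms for implementation in undominated strategies were introduced by Jackson [Jac92]. Carroll [Car14] shows that the number of strategies needed cannot be bounded in terms of the number of types. Börgers and Li [BL19] study mechanisms in which first-order beliefs determine play.

A Knightian player may act as if his valuation depended slightly on his opponents' reports. This links our problem to interdependent values, where Jehiel and Moldovanu [JM01] find an integrability obstruction to exact efficiency, and Meyer-ter-Vehn and Morris [MM11] prove qualitative robustness to small interdependence. Our lower bound for finite mechanisms quantifies an obstruction of the former kind. It uses chains of dominated strategies, as do [CMZ12] and [Yam15].

Our mechanism builds on the exponential mechanism for social welfare [HK12], maximal lotteries [Fis84] with logit smoothing [MP95], the subgradient description of incentive compatibility [Roc87], and the quadratic scoring rule [Bri50].

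# 2 Model

There are $n\ge2$ players and a finite set $\mathcal A$ of $N\ge2$ allocations. A *domain* specifies a set of possible valuations $\Theta_i\subseteq[0,1]^{\mathcal A}$ for each player $i$. An outcome is a pair $(a,P)\in\mathcal A\times\mathbb R^n_{\ge0}$, and gives player $i$ the utility $\theta_i(a)-P_i$. Players are risk-neutral, and $U_i$ denotes expected utility.

We single out two domains.

- In the *unrestricted domain*, $\Theta_i=[0,1]^{\mathcal A}$.
- In a *combinatorial auction* of $m$ goods, an allocation gives disjoint bundles to the players. A valuation is any $[0,1]$-valued function of the player's own bundle that vanishes on the empty bundle.

## 2.1 Knightian Valuation Uncertainty

**Definition 2.1.** *Player $i$ knows only a non-empty* candidate set $K_i\subseteq\Theta_i$ *containing his true valuation. This set is* $\delta$-approximate *if $\|\theta-\theta'\|_\infty\le\delta$ for all $\theta,\theta'\in K_i$.*

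## 2.2 Social Welfare, Mechanisms, and Knightian Dominance

**Mechanisms.** A mechanism $M$ gives each player a strategy set $S_i$ and maps each strategy profile to a distribution over outcomes. It is *finite* if every $S_i$ is finite. It is *dominant-strategy truthful* (DST) if $S_i=\Theta_i$ and reporting $\theta_i$ is optimal for valuation $\theta_i$ against all reports of the others. As in [CMZ14a], we impose no participation or budget constraint.

**Undominated strategies.** A mixed strategy $\sigma_i$ is *at least as good* as $s_i$ for $K_i$ if
$$U_i(\theta_i,M(\sigma_i,s_{-i}))\ge U_i(\theta_i,M(s_i,s_{-i}))\qquad\text{for all }\theta_i\in K_i,\ s_{-i}\in S_{-i}.$$
It *dominates* $s_i$ if one of these inequalities is also strict. We write $\mathsf{UD}_i(K_i)$ for the set of undominated pure strategies.

**Social welfare.** Let $\mathrm{SW}(\theta,a)=\sum_i\theta_i(a)$ and $\mathrm{MSW}(\theta)=\max_a\mathrm{SW}(\theta,a)$. Define
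$$\mathrm{Loss}_\delta(M)=\sup\ \big\{\mathrm{MSW}(\theta)-\mathbb E\,\mathrm{SW}(\theta,M(s))\big\}.$$
The supremum is over all $\delta$-approximate $K_1,\dots,K_n$, all $\theta_i\in K_i$, and all $s_i\in\mathsf{UD}_i(K_i)$.

**Beliefs.** A *belief* of player $i$ is a distribution on $\overline{K_i}\times S_{-i}$, where $\overline{K_i}$ is the closure of $K_i$. It may correlate his valuation with his opponents' strategies. The following is the standard argument of [Pea84].

**Lemma 2.2.** *In a finite mechanism, every $s_i\in\mathsf{UD}_i(K_i)$ is a best response to some belief.*

**Proof.** Consider the zero-sum game in which the maximizer picks $\sigma_i$, the minimizer picks a belief, and the payoff is the expected gain of $\sigma_i$ over $s_i$. Its value is at most $0$, since otherwise $s_i$ is dominated. The minimax theorem gives the required belief. ∎

**Regularity.** In an infinite mechanism, discarding dominated strategies could discard all good strategies. We call $M$ *regular* if, for every compact $K_i$ and every finitely supported belief, the supremum of expected utility over $\mathsf{UD}_i(K_i)$ equals that over $S_i$.

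*Bounded* mechanisms, in which every dominated strategy is dominated by an undominated one, are regular. So are mechanisms with compact strategy sets and continuous allocation probabilities and expected prices. To see the latter, mix the belief with a small multiple of a full-support belief. A best response to the mixture exists and is undominated.

# 3 Results

> **Theorem 1.** *There is an absolute constant $C$ such that, for every domain and every $\delta>0$, some finite mechanism $M$ satisfies*
> $$\mathrm{Loss}_\delta(M)\le C\,n^{5/3}\,\delta^{2/3}\ln N .$$

> **Theorem 2.** *There are absolute constants $c_0,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. In the unrestricted domain with $N\ge\delta^{-1/2}$, and in a combinatorial auction with $\binom{m}{\lfloor m/2\rfloor}\ge\delta^{-1/2}$, every finite mechanism $M$ satisfies*
> $$\mathrm{Loss}_\delta(M)\ge c_0\Big(\frac{\delta}{\ln(1/\delta)}\Big)^{2/3}.$$

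> **Theorem 3.** *Let $0<\delta\le10^{-6}$. In the unrestricted domain with $N\ge\delta^{-1/2}$, every regular DST mechanism $M$ satisfies $\mathrm{Loss}_\delta(M)\ge\sqrt\delta/2000$.*

**Discussion.** All three theorems concern randomized mechanisms that may depend on $\delta$. Both lower bounds need only one player to be uncertain.

For fixed $n$ and $\delta^{-1/2}\le N\le\mathrm{poly}(1/\delta)$, the optimal loss of finite mechanisms in the unrestricted domain is thus $\delta^{2/3}$ up to logarithmic factors. Every regular truthful mechanism is worse by a factor of $\delta^{-1/6}$, again up to logarithms. For combinatorial auctions with a fixed number of players, Theorem 1 gives a loss of $O(m\,\delta^{2/3})$.

Theorem 1 is an existence result. Its mechanism has very large strategy sets and stakes, and we claim neither computational efficiency nor individual rationality. We do not determine the optimal logarithmic factors or the optimal dependence on $n$.

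A truthful mechanism fails because a single reported valuation must answer all comparisons between allocations. A Knightian player may shade each comparison by about $\delta$, and these errors add up along a chain of allocations.

Our mechanism instead uses bids made of pairwise comparisons, which may be slightly inconsistent, so that errors need not add up. It draws an allocation from a lottery smoothed at a scale $T$, at a cost of about $T\ln N$. The difficulty is that one player's inconsistencies distort the incentives of the others, at first order in $\delta/T$. We show that, once a player's belief is known, this distortion can be removed by shifting his bid and adding a side lottery whose probability is only of *second* order in $\delta/T$. Balancing $T$ against $(\delta/T)^2$ gives the exponent $2/3$.

# 4 Proof of Theorem 1

Let $T=n^{5/3}\delta^{2/3}$. Throughout this section, values and prices are measured in units of $T$. Valuations then lie in $[0,B]^{\mathcal A}$ with $B=1/T$, and candidate sets have diameter at most $\gamma=\delta/T$. Set
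$$\rho=24\gamma,\qquad \bar\rho=n\rho,\qquad r=\frac1{24n},\qquad \Lambda=\frac{\ln(N+2)}{r},\qquad \eta=7\Lambda\bar\rho^{\,2}.$$

We may assume that $n^2\rho=24(n\delta)^{1/3}\le1/80$. Otherwise $T\ge n/1920^2$, and the theorem holds because no mechanism loses more than $n$ in the original units.

## 4.1 A Lottery for Inconsistent Comparisons

All matrices below are antisymmetric and indexed by $\mathcal A$, and $\|\cdot\|_\infty$ is the largest absolute value of an entry. For $v\in\mathbb R^{\mathcal A}$, let $\mathrm dv$ be the matrix with entries $v_a-v_b$. Let $\circ$ be the entrywise product. For $x\in\Delta(\mathcal A)$ put
$$\langle D,E\rangle_x=\tfrac12\sum_{a,b}x_ax_bD_{ab}E_{ab}.$$
Antisymmetry gives
$$\langle x,Dx\rangle=0,\qquad \langle D,\mathrm dw\rangle_x=\langle x\circ Dx,\,w\rangle. \tag{1}$$

Let $\mathrm{sm}(v)_a=e^{v_a}/\sum_be^{v_b}$. Where $\mathrm{sm}$ takes the value $x$, its derivative is $H_xw=x\circ(w-\langle x,w\rangle\mathbf 1)$. Since mean absolute deviation is at most standard deviation, $\|H_xw\|_1\le\|w\|_\infty$.

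**Lemma 4.1.** *Let $\omega=\mathrm dv+h$ with $\|h\|_\infty<1$. There is a unique $x=x(\omega)\in\Delta(\mathcal A)$ such that*
$$x=\mathrm{sm}(\omega x)=\mathrm{sm}(v+hx),$$
*and it depends smoothly on $\omega$. Moreover:*

*(a) Its derivative $\dot x$ in a direction $D$ satisfies $\|\dot x-x\circ Dx\|_1\le\|h\|_\infty\|\dot x\|_1$.*

*(b) The matrix $\omega^\perp\stackrel{\rm def}=\omega-\mathrm d(\ln x)$ equals $h-\mathrm d(hx)$. It satisfies $\|\omega^\perp\|_\infty\le3\|h\|_\infty$ and $\langle\omega^\perp,\mathrm dw\rangle_x=0$ for all $w$.*

**Proof.** The two expressions for $x$ agree because $(\mathrm dv)x=v-\langle v,x\rangle\mathbf 1$. The map $x\mapsto\mathrm{sm}(v+hx)$ is an $\ell_1$-contraction with factor $\|h\|_\infty$. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

Differentiating yields $\dot x=H_x(Dx+h\dot x)$. By (1), $H_xDx=x\circ Dx$, which proves (a).

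For (b), note that $\ln x$ equals $v+hx$ up to a constant vector. This gives the formula and the bound. By (1), $\omega^\perp x=\langle x,hx\rangle\mathbf 1=0$, and orthogonality follows from (1) again. ∎

A *bid* is a pair $(v,h)$ with $v\in[-r,B+r]^{\mathcal A}$ and $\|h\|_\infty\le\rho$. Given one bid from each player, the *main lottery* is $x\big(\sum_j(\mathrm dv_j+h_j)\big)$.

## 4.2 A Menu for a Player with a Known Belief

Fix a player, a finite set $\mathcal C$ of bid profiles of his opponents, and a distribution $\beta$ on $\mathcal C$. We write $\mathbb E_c$ for expectation over $c\sim\beta$. For $c\in\mathcal C$, let $t_c$ be the sum of the opponents' vectors and $g_c$ the sum of their matrices. Thus $\|g_c\|_\infty\le(n-1)\rho$.

A *type* is a family $u=(u_c)_{c\in\mathcal C}$ of vectors in $[0,B]^{\mathcal A}$ with $\|u_c-u_{c'}\|_\infty\le\gamma$ for all $c,c'$. It describes the player's expected valuation conditional on the opponents' bids. Types form a compact convex set $\mathcal U$. Let $\bar u=\mathbb E_cu_c$. For a vector $w$, let $w^0$ be $w$ minus the average of its entries.

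**Lemma 4.2 (Menu Lemma).** *One can assign to every $u\in\mathcal U$*

- *a finitely supported distribution $\sigma_u$ on bids $(v,h)$ with $\|v-\bar u\|_\infty\le r$,*
- *a vector $y_u\ge0$ whose entries sum to $3\eta$, and*
- *a price $P_u\in\mathbb R$,*

*so that the payoff*
$$V(u';u)=\mathbb E_c\,\mathbb E_{(v,h)\sim\sigma_u}\big\langle x(\mathrm dv+h+\mathrm dt_c+g_c)+y_u,\ u'_c\big\rangle-P_u$$
*satisfies, for all $u,u'\in\mathcal U$,*
$$V(u';u')-V(u';u)\ge\frac{\eta}{2NB}\,\big\|(\bar u'-\bar u)^0\big\|_2^2 .$$

**Proof.** For a matrix $\zeta$, write $\omega_c=\zeta+\mathrm dt_c+g_c$ and $x_c=x(\omega_c)$. For $z\in\mathbb R^{\mathcal A}$ define
$$
\begin{aligned}
f(z,u,\zeta)=\ &\mathbb E_c\Big[\langle x_c,u_c-z\rangle+\tfrac12\langle x_c,\,z+t_c-\ln x_c\rangle-\tfrac14\langle\omega_c^\perp,\omega_c^\perp\rangle_{x_c}+\tfrac12\langle g_c,\,\zeta-\mathrm dz\rangle_{x_c}\Big]\\
&+\big(\tfrac12+\eta\big)\,\mathbb E_c\ln\sum_ae^{z_a+t_{c,a}}+\frac\eta N\sum_az_a .
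\end{aligned}
$$
For fixed $\zeta$, this is convex in $(z,u)$: the log-sum-exp term is convex and all other terms are affine. Writing $p_c=\mathrm{sm}(z+t_c)$ and using (1),
$$\nabla_zf=\frac\eta N\mathbf 1+\eta\,\mathbb E_cp_c+\tfrac12\,\mathbb E_c\big[p_c-x_c-x_c\circ g_cx_c\big]. \tag{2}$$
The entries of this gradient sum to $2\eta$. It will provide the side lottery, once we make it non-negative.

On the convex set $\mathcal D=\{(z,u):u\in\mathcal U,\ \bar u\le z\le\bar u+r\mathbf 1\}$, define
$$F(z,u)=\max\big\{f(z,u,\zeta):\ \zeta=\mathrm d(2\bar u-z)+h,\ \|h\|_\infty\le\rho\big\}.$$
This function is continuous. We write $k=z-\bar u\in[0,r]^{\mathcal A}$, so that $2\bar u-z=\bar u-k$.

**Claim 4.3.** *Every maximizer in the definition of $F$ has $\|h\|_\infty\le3\rho/4$.*

*Proof.* Fix $a\ne b$. Let $D_{ab}=1$, $D_{ba}=-1$, and let all other entries of $D$ be zero. We differentiate the bracket in the definition of $f$ with respect to $\zeta$, in direction $D$.

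Fix $c$, drop it from the notation except in $u_c$, and let $\hat h=h+g$. Then $\|\hat h\|_\infty\le\bar\rho$. Since $\|x\circ Dx\|_1=2x_ax_b$, Lemma 4.1(a) gives $\|\dot x\|_1\le3x_ax_b$.

Up to a constant vector, $\ln x=2\bar u-z+t+\hat hx$. The entries of $\dot x$ sum to zero. Hence the first two terms have derivative
$$\langle\dot x,u_c-\bar u\rangle-\tfrac12\langle\dot x,\hat hx\rangle .$$
By (1) and Lemma 4.1(a), this is $-\frac12\langle D,\mathrm d(\hat hx)\rangle_x$, up to an error of at most $(\gamma+\frac12\bar\rho^2)\|\dot x\|_1$.

The derivative of $\omega^\perp$ is $D$ minus a matrix of the form $\mathrm dw$. By Lemma 4.1(b), the third term therefore has derivative $-\frac12\langle D,\omega^\perp\rangle_x$, up to an error of at most $\frac94\bar\rho^2\|\dot x\|_1$ caused by the change in the weights $x$.

We have $\|\zeta-\mathrm dz\|_\infty=\|h-2\,\mathrm dk\|_\infty\le\rho+2r$. So the fourth term has derivative $\frac12\langle D,g\rangle_x$, up to an error of at most $\frac12\bar\rho(\rho+2r)\|\dot x\|_1$.

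Since $\mathrm d(\hat hx)+\omega^\perp-g=h$, the main terms add up to $-\frac12x_ax_bh_{ab}$. The errors add up to at most
$$(\gamma+3\bar\rho^2+\bar\rho r)\,\|\dot x\|_1\le\frac\rho8\cdot3x_ax_b ,$$
because each of the three summands is at most $\rho/24$. The derivative of $f$ is thus at most
$$\Big(\frac{3\rho}8-\frac{h_{ab}}2\Big)\,\mathbb E_c[x_{c,a}x_{c,b}].$$
If $h_{ab}>3\rho/4$, this is negative, and moving in the feasible direction $-D$ increases $f$. By antisymmetry, the claim follows. □

**Claim 4.4.** *$F$ is convex on $\mathcal D$. If $\zeta$ is a maximizer at $(z,u)$, then for all $(z',u')\in\mathcal D$,*
$$F(z',u')\ge F(z,u)+\langle\nabla_zf(z,u,\zeta),\,z'-z\rangle+\mathbb E_c\langle x_c,\,u'_c-u_c\rangle. \tag{3}$$

*Proof.* By Claim 4.3, the same $\zeta$ is feasible at all points of $\mathcal D$ near $(z,u)$. Since $f(\cdot,\cdot,\zeta)$ is convex, (3) holds at those points. So $F$ has a local supporting affine function at every point.

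Suppose that on some segment $F$ exceeds its chord, and take the first point at which the excess is largest. This point is interior to the segment. A local supporting line of the excess at that point must be horizontal. The excess is then equally large slightly earlier, a contradiction.

Thus $F$ is convex, and its local supporting functions are global ones. □

Now fix $u$, and let $z$ minimize $F(\cdot,u)$ over the box $\bar u\le z\le\bar u+r\mathbf 1$. Call the minimum $G(u)$.

We use Danskin's theorem [Dan67]: the directional derivative of a maximum of a smooth function over a fixed compact set is the largest directional derivative among the maximizers. Apply it with $h$ as the maximizing variable. By Claim 4.3, the derivative of $f$ in $\zeta$ vanishes at each maximizer. Hence, for every $z'$ in the box,
$$\max_{\zeta\text{ maximizer}}\langle\nabla_zf(z,u,\zeta),\,z'-z\rangle\ge0 .$$
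By the minimax theorem, there is a finitely supported distribution $\sigma$ on maximizers such that $y=\mathbb E_{\zeta\sim\sigma}\nabla_zf(z,u,\zeta)$ satisfies $\langle y,z'-z\rangle\ge0$ on the whole box. In particular,
$$y_a\le0\ \text{ if }k_a>0,\qquad\qquad y_a\ge0\ \text{ if }k_a<r. \tag{4}$$

The next claim is the second-order estimate behind the exponent $2/3$. Its proof uses an exponential test function, a standard device for elliptic equations.

**Claim 4.5.** *For every $a$ we have $k_a<r$. Consequently $y\ge0$ and $\langle y,k\rangle=0$.*

*Proof.* Let $\psi_a=e^{\Lambda k_a}$. By (4), $\langle y,\psi-\mathbf 1\rangle\le0$.

Fix $c$ and a maximizer, with notation as in Claim 4.3. The ratio $p_a/x_a$ is proportional to $e^{w_a}$, where $w=2k-\hat hx$. Any two entries of $w$ differ by at most $2r+2\bar\rho<\ln2$. So all these ratios lie in $[\frac12,2]$, and the mean value theorem gives
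$$p_ax_b-p_bx_a=x_ax_b\,\mu_{ab}\,(w_a-w_b)\qquad\text{for some }\mu_{ab}\in[\tfrac12,2].$$
List each unordered pair $\{a,b\}$ once, with $s_{ab}=k_a-k_b\ge0$. Then
$$
\begin{aligned}
\langle p-x-x\circ gx,\ \psi\rangle&=\sum_{\{a,b\}}x_ax_b(\psi_a-\psi_b)\big[\mu_{ab}(w_a-w_b)-g_{ab}\big]\\
&\ge\sum_{\{a,b\}}x_ax_b(\psi_a-\psi_b)(s_{ab}-5\bar\rho).
\end{aligned}
$$
We have $0\le\psi_a-\psi_b\le\Lambda s_{ab}\psi_a$, and $s(5\bar\rho-s)\le7\bar\rho^2$ for every $s$. The last sum is therefore at least
$$-7\Lambda\bar\rho^2\langle x,\psi\rangle=-\eta\langle x,\psi\rangle\ge-2\eta\langle p,\psi\rangle .$$
Substituting in (2) and averaging over $\sigma$,
$$0\ge\langle y,\psi-\mathbf 1\rangle\ge\frac\eta N\sum_a(\psi_a-1)-\eta .$$
Hence $\psi_a\le N+1<e^{\Lambda r}$ for every $a$. The remaining assertions follow from (4). □

Let $u'$ be another type, with minimizer $z'=\bar u'+k'$. Claim 4.5 gives
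$$\langle y,z'-z\rangle=\langle y,\bar u'-\bar u\rangle+\langle y,k'\rangle\ge\langle y,\bar u'-\bar u\rangle .$$
Averaging (3) over $\sigma$, we obtain
$$G(u')\ge G(u)+\mathbb E_c\mathbb E_\sigma\langle x_c+y,\ u'_c-u_c\rangle. \tag{5}$$

Let $\sigma_u$ be the distribution of the bid $(\bar u-k,h)$ under $\sigma$. To make incentives strict, we add a quadratic term:
$$y_u=y+\frac\eta N\Big(\mathbf 1+\frac{\bar u^0}B\Big),\qquad P_u=\mathbb E_c\mathbb E_\sigma\langle x_c+y,u_c\rangle-G(u)+\frac{\eta\,\|\bar u^0\|_2^2}{2NB}.$$
Then $y_u\ge0$, and its entries sum to $3\eta$.

Without the added terms, $V(u';u)$ is the right side of (5) and $V(u';u')$ is its left side. The added terms contribute to $V(u';u)$ a function of $u'$ alone, minus $\frac{\eta}{2NB}\|(\bar u'-\bar u)^0\|_2^2$. This proves the lemma. ∎

## 4.3 The Mechanism

Fix a small $\xi>0$ and make the following choices, in this order.

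- Choose a finite set of bids and a rounding map onto it. Rounding should move $v$ by at most $r$ in the maximum norm. It should also change the main lottery by at most $\xi$ in $\ell_1$, whatever the other bids are. Uniform continuity makes this possible.
- Let $\mathcal C$ be the set of profiles of $n-1$ rounded bids.
- Choose a finite $\xi$-net $\mathcal U'\subseteq\mathcal U$ in the maximum norm, and a finite $\xi/(2\sqrt{|\mathcal C|})$-net $\mathcal B\subseteq\Delta(\mathcal C)$ in the Euclidean norm.

A strategy of player $i$ is a pair $(\beta_i,u_i)\in\mathcal B\times\mathcal U'$. Let $(\sigma_i,y_i,P_i)$ be the entry for $u_i$ in the menu that Lemma 4.2 gives for $\beta_i$. The mechanism proceeds as follows.

1. Independently for each $i$, draw a bid from $\sigma_i$ and round it. Let $x$ be the main lottery of the rounded bids, and let $c_i\in\mathcal C$ be the rounded bids of $i$'s opponents.
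2. Draw the allocation from $\big(x+\sum_jy_j\big)/(1+3n\eta)$.
3. Charge player $i$
$$\frac{P_i}{1+3n\eta}+\Gamma\,\|\beta_i-\mathbf 1_{c_i}\|_2^2,$$
plus a constant that makes all prices non-negative. Here $\mathbf 1_{c_i}$ is the point mass at $c_i$.

The stake $\Gamma$ is chosen last, so that $\Gamma\xi^2/(2|\mathcal C|)$ exceeds the range of the rest of a player's utility.

## 4.4 Undominated Strategies and Welfare

Let $(\beta,u)\in\mathsf{UD}_i(K_i)$, and take a belief as in Lemma 2.2. Together with the mechanism's draws, it determines a joint distribution of $(\theta_i,c_i)$ that does not depend on $i$'s strategy.

Let $\beta^*$ be the law of $c_i$, and let $u^*_c=\mathbb E[\theta_i\mid c_i=c]$. If $\beta^*_c=0$, let $u^*_c$ be any element of $K_i$. These vectors, and also $\bar\theta_i=\mathbb E\theta_i$, lie in the closed convex hull of $K_i$. That hull has diameter at most $\gamma$, so $u^*\in\mathcal U$.

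**The reported belief is accurate.** The expected cost of the bet is $\Gamma\|\beta-\beta^*\|_2^2$ plus a constant. Comparing $\beta$ with the point of $\mathcal B$ nearest to $\beta^*$ gives
$$\|\beta-\beta^*\|_2^2\le\frac{\xi^2}{4|\mathcal C|}+\frac{\xi^2}{2|\mathcal C|}.$$
Hence $\|\beta-\beta^*\|_1\le\xi$.

**The reported mean valuation is accurate.** Keep $\beta$ fixed, and let $u'\in\mathcal U'$ be within $\xi$ of $u^*$. The other players' side lotteries do not depend on $i$'s strategy. So, after scaling by $1+3n\eta$ and dropping a constant, the expected utility of any report $(\beta,\tilde u)$ is within
$$\xi'=3\xi(1+3\eta)(B+1)$$
of $V(u';\tilde u)$. The three sources of error are rounding, replacing $\beta^*$ by $\beta$, and replacing $u^*$ by $u'$.

Since $(\beta,u)$ does at least as well as $(\beta,u')$ under the belief, Lemma 4.2 gives
$$\|(\bar u-\bar u')^0\|_2^2\le4NB\xi'/\eta .$$
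Also $\|\bar u'-\bar\theta_i\|_\infty\le\xi(B+1)$. Choose $\xi$ small enough, depending only on $N,B,\eta,\gamma$, that $\bar u-\bar\theta_i$ is within $\gamma$ of a constant vector.

**Welfare.** Let $\theta_i\in K_i$ be the true valuations. Up to a constant vector, each rounded $v_i$ is within $2r+2\gamma$ of $\theta_i$. The main lottery is therefore $\mathrm{sm}(w)$ for some $w$ with
$$\Big\|w-\sum_i\theta_i\Big\|_\infty\le n(2r+2\gamma)+\bar\rho\le\tfrac12 .$$
Because entropy is at most $\ln N$, we have $\langle\mathrm{sm}(w),w\rangle\ge\max_aw_a-\ln N$. So the main lottery loses at most $\ln N+1$.

The side lotteries are used with probability at most $3n\eta$, and they lose at most $n$ in the original units. In those units,
$$\mathrm{Loss}_\delta(M)\le T(\ln N+1)+3n^2\eta=O\Big(\Big(T+\frac{n^5\delta^2}{T^2}\Big)\ln N\Big)=O\big(n^{5/3}\delta^{2/3}\ln N\big).$$
This proves Theorem 1. ∎

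# 5 Proof of Theorem 2

We first derive a cyclic monotonicity inequality that holds in every finite mechanism. Let $x(\sigma)$ denote the distribution of the allocation under a mixed strategy profile $\sigma$.

**Lemma 5.1.** *Let $M$ be finite, and let $K^s$, $s\in\mathbb Z_L$, be candidate sets of player $i$. There are mixed strategies $\sigma^s$ supported on $\mathsf{UD}_i(K^s)$ such that, for every mixed profile $\tau$ of the opponents and all $\theta^s\in K^s$,*
$$\sum_s\langle x(\sigma^s,\tau),\ \theta^{s+1}-\theta^s\rangle\le0 .$$

**Proof.** Fix a candidate set $K$, a point $\theta^\circ$ in the relative interior of its convex hull, and a pure strategy $s_i$. Among the mixed strategies $\sigma$ at least as good as $s_i$ for $K$, choose one maximizing $\sum_{s_{-i}}U_i(\theta^\circ,M(\sigma,s_{-i}))$.

This $\sigma$ is supported on $\mathsf{UD}_i(K)$. Otherwise, replacing a dominated strategy by a mixture that dominates it would increase the sum. Indeed, an affine function that is non-negative on $K$ and positive somewhere on $K$ is positive at $\theta^\circ$.

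These choices define a Markov kernel $Q^s$ on $S_i$ for each $K^s$. Let $\sigma^0$ be stationary for $Q^1Q^2\cdots Q^L$, and put $\sigma^s=\sigma^{s-1}Q^s$. Then $\sigma^L=\sigma^0$ and
$$U_i(\theta^s,M(\sigma^s,\tau))\ge U_i(\theta^s,M(\sigma^{s-1},\tau)).$$
Summing over $s$ cancels the prices and gives the lemma. ∎

**The valuations.** We treat both domains at once by giving each allocation two labels $\ell_1,\ell_2\in\{1,\dots,q\}\cup\{\bot\}$.

- In the unrestricted domain, $q=N$ and both labels are the index of the allocation.
- In an auction, let $R_1,\dots,R_q$ be the bundles of size $\lfloor m/2\rfloor$. Put $\ell_1=j$ if player 1 receives $R_j$, and $\ell_2=j$ if player 2 receives its complement. All other labels are $\bot$.

In both cases $q\ge\delta^{-1/2}$. Every allocation either is *matched*, meaning $\ell_1=\ell_2\neq\bot$, or has a label $\bot$. Each $j$ is the label of a matched allocation.

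Let $\alpha_j=2\pi j/q$ and $\kappa=2\pi/L$, and let $s,t$ range over the multiples of $\kappa$ modulo $2\pi$. Player $i\in\{1,2\}$ values an allocation according to $\ell_i$. His value at $\bot$ is $0$, and
$$\theta_1^s(j)=\tfrac34+\tfrac18\cos(\alpha_j-s),\qquad\theta_2^t(j)=\tfrac34+\tfrac18\cos(\alpha_j+t).$$
Let $K_1^s$ consist of the valuations obtained by changing each $\theta_1^s(j)$ by at most $\delta/2$, and let $K_2^t=\{\theta_2^t\}$. All other players know that their valuations are zero, and play fixed undominated strategies.

Apply Lemma 5.1 to both cycles of candidate sets, and let $x^{s,t}$ be the resulting distribution of the allocation.

**Gaps.** Under $(\theta_1^s,\theta_2^t)$, a matched allocation with label $j$ has welfare
$$\tfrac32+\tfrac14\cos\tfrac{s+t}2\,\cos\big(\alpha_j-\tfrac{s-t}2\big).$$
Put $\lambda=|\cos\frac{s+t}2|$, and let $\mathrm{gap}^{s,t}(a)$ be $\frac32+\frac\lambda4$ minus the welfare of $a$. For a matched allocation,
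$$\mathrm{gap}^{s,t}=\tfrac\lambda4\big(1-\cos(\alpha_j-\alpha^*)\big). \tag{6}$$
Here $\alpha^*$ is $\frac{s-t}2$ or $\frac{s-t}2+\pi$, according to the sign of $\cos\frac{s+t}2$. Unmatched allocations have gap at least $5/8$.

Some allocation has gap at most $2/q^2\le2\delta$. Hence
$$\langle x^{s,t},\mathrm{gap}^{s,t}\rangle\le\varepsilon\stackrel{\rm def}=\mathrm{Loss}_\delta(M)+2\delta .$$
We may assume $\varepsilon\le1/3600$, since otherwise the theorem holds for small $\delta_0$. Take $L$ large enough that $\kappa\le\varepsilon$.

**The perturbation.** Let $w=20\sqrt\varepsilon\le1/3$. Let $\phi$ be the $2\pi$-periodic function that rises linearly from $-1$ to $1$ on $[-w,w]$ and falls linearly back to $-1$ on $[w,2\pi-w]$. Define $g^{s,t}(a)=\phi(s-t-2\alpha_j)$ if $\ell_1(a)=j$, and $g^{s,t}(a)=0$ if $\ell_1(a)=\bot$. Then $\theta_1^s+\frac\delta2g^{s,t}\in K_1^s$.

Add player 1's inequality for these candidates, over all $t$, to player 2's inequality, over all $s$. The changes in $\lambda$ sum to zero, so
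$$\frac\delta2\,\operatorname*{avg}_{s,t}\big\langle x^{s,t},\,g^{s+\kappa,t}-g^{s,t}\big\rangle\ \le\ \operatorname*{avg}_{s,t}\big\langle x^{s,t},\,\mathrm{gap}^{s+\kappa,t+\kappa}-\mathrm{gap}^{s,t}\big\rangle. \tag{7}$$

**The right side of (7) is small.** Each gap changes by at most $\kappa/2$. If $\lambda>\kappa$, then $\alpha^*$ does not change, so by (6) each matched gap grows by at most $\kappa/\lambda$ times its value. The same bound holds for unmatched gaps, since they exceed $1/2$.

Every term is therefore at most $\kappa\min\{1,\varepsilon/\lambda\}$. This includes the case $\lambda\le\kappa$, where the minimum is $1$. As $L\to\infty$, the average of $\min\{1,\varepsilon/\lambda\}$ tends to
$$\int_0^1\min\Big\{1,\frac{\varepsilon}{\sin(\pi y/2)}\Big\}\,dy\le\int_0^1\min\Big\{1,\frac\varepsilon y\Big\}\,dy=\varepsilon\ln\frac e\varepsilon .$$

**The left side of (7) is large.** Every increment of $g$ is at least $-\kappa/2$. Suppose $\lambda\ge1/2$, which holds for a fraction of the pairs $(s,t)$ tending to $2/3$.

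By Markov's inequality, the gap is at most $2\varepsilon$ with probability at least $1/2$. In that event the allocation is matched. By (6) and the bound $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, its angle $\alpha_j$ is within $9\sqrt\varepsilon$ of $\alpha^*$ modulo $2\pi$. So $s-t-2\alpha_j$ is within $18\sqrt\varepsilon$ of a multiple of $2\pi$, and the increment of $g$ is $\kappa/w$.

Dividing (7) by $\kappa$ and letting $L\to\infty$ gives
$$\frac{\delta}{12w}\le\frac\delta2\Big(\frac1{3w}-\frac12\Big)\le\varepsilon\ln\frac e\varepsilon .$$
Thus $\delta\le240\,\varepsilon^{3/2}\ln(e/\varepsilon)$, and so $\varepsilon=\Omega((\delta/\ln(1/\delta))^{2/3})$. The term $2\delta$ in the definition of $\varepsilon$ is of lower order. This proves Theorem 2. ∎

# 6 Proof of Theorem 3

Let $\varepsilon=\sqrt\delta/2000$, so that $\delta\le4\varepsilon$. Suppose that $M$ is regular and DST, with $\mathrm{Loss}_\delta(M)\le\varepsilon$.

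We construct a random sequence of reports of player 1, together with a chain of allocations. Along the sequence, the difference in reported value between the two ends of the chain falls steadily, while the difference across each link falls very little in expectation. These two facts will contradict each other.

Write $\operatorname{osc}v=\max_av(a)-\min_av(a)$. A player who knows his valuation finds the truthful report undominated. All players other than 1 will be of this kind and will report truthfully. Players $3,\dots,n$ have valuation zero.

**Tests.** For $a\ne b$ and $|\tau|\le1/4$, the *test* $(a,b,\tau)$ is the valuation of player 2 equal to $\frac34+\tau$ at $a$, $\frac34$ at $b$, and $0$ elsewhere. Suppose that a lottery $x$ loses at most $\varepsilon$ under this test and a valuation $\theta$ of player 1. Then:

- (i) If $\theta(b)-\theta(a)\ge\tau+10\varepsilon$, then $x_a\le0.1$.
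- (ii) If $\theta(b)-\theta(a)\le\tau-10\varepsilon$, then $x_b\le0.1$.
- (iii) If $\operatorname{osc}\theta\le1/4$, then $x_a+x_b\ge1-2\varepsilon$.

When player 1 reports $v$, these facts apply with $\theta=v$. They also apply to every $\theta\in K$, if $K$ is $\delta$-approximate and $v\in\mathsf{UD}_1(K)$.

**Claim 6.1.** *Let $K$ be $\delta$-approximate, let $\theta\in K$ have $\operatorname{osc}\theta\le1/8$, and let $v\in\mathsf{UD}_1(K)$. Then $\operatorname{osc}(v-\theta)\le20\varepsilon$.*

*Proof.* Otherwise $v(b)-v(a)>\theta(b)-\theta(a)+20\varepsilon$ for some $a,b$. Use the test with $\tau=\theta(b)-\theta(a)+10\varepsilon$. Fact (i) for $v$ gives $x_a\le0.1$. Facts (ii) and (iii) for $\theta$ give $x_a\ge0.9-2\varepsilon$, a contradiction. □

**The chain.** Let $p=\lceil160\varepsilon/\delta\rceil\le164\varepsilon/\delta$. Then $p+1\le N$ and $2\varepsilon p\le0.05$. Name $p+1$ of the allocations $0,1,\dots,p$. Let $\psi(a)=a$ on these, and $\psi(a)=0$ elsewhere. For $e\in\{1,\dots,p\}$ define
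$$d_e(v)=v(e)-v(e-1),\qquad\chi_e=2\cdot\mathbf 1_e-\psi+(e-1)\mathbf 1,$$
where $\mathbf 1_e$ is the indicator of allocation $e$. Thus $\chi_e(e)=1$, $\chi_e(e-1)=0$, and $\|\chi_e\|_\infty\le p$.

For each integer $l\ge0$ with $50\varepsilon l\le1/16$, put $\tau_l=-50\varepsilon l-40\varepsilon$. Let $Z_{e,l}(v)=\langle x,\chi_e\rangle$, where $x$ is the lottery that $M$ chooses on report $v$ and test $(e-1,e,\tau_l)$. If $\operatorname{osc}v\le1/4$, facts (i)–(iii) give
$$
\begin{aligned}
Z_{e,l}(v)&\le1.05&&\text{always},\\
Z_{e,l}(v)&\ge0.8&&\text{if }d_e(v)\ge-50\varepsilon l-30\varepsilon,\\
Z_{e,l}(v)&\le0.15&&\text{if }d_e(v)\le-50\varepsilon(l+1).
\end{aligned}\tag{8}
$$

Let $J=\lfloor1/(1000\varepsilon)\rfloor$.

**Claim 6.2.** *For every report $v$ with $\operatorname{osc}v\le1/16$, there is a finitely supported random report $v'$ such that always $\operatorname{osc}(v'-v+\frac\delta4\psi)\le20\varepsilon$, and*
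$$\mathbb E\,Z_{e,l}(v')\ge Z_{e,l}(v)-\frac1{100J}\qquad\text{for all }e,l.$$

*Proof.* Let $\theta$ be $v-\frac\delta4\psi$ plus a constant vector, and let $K$ be the cube of side $\delta$ centered at $\theta$. Since $\operatorname{osc}\theta\le\frac1{16}+41\varepsilon\le\frac18$, we can choose the constant so that $K\subseteq[0,1]^{\mathcal A}$. By Claim 6.1, every report in $\mathsf{UD}_1(K)$ has the first required property.

The candidate $\theta+\frac\delta2\mathbf 1_e\in K$ equals $v+\frac\delta4\chi_e$ up to a constant vector. Given a probability vector $(\mu_{e,l})$, consider the belief that puts weight $\mu_{e,l}$ on this candidate together with the test $(e-1,e,\tau_l)$.

Under this belief, the gain from reporting $v'$ instead of $v$ has two parts. The first is the gain for valuation $v$, which is at most $0$ because $M$ is DST. The second is
$$\frac\delta4\sum_{e,l}\mu_{e,l}\big(Z_{e,l}(v')-Z_{e,l}(v)\big).$$
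Regularity therefore gives
$$\sup_{v'\in\mathsf{UD}_1(K)}\sum_{e,l}\mu_{e,l}Z_{e,l}(v')\ge\sum_{e,l}\mu_{e,l}Z_{e,l}(v).$$
This holds for every $\mu$. By the separating hyperplane theorem, some finite mixture of reports in $\mathsf{UD}_1(K)$ satisfies all the required inequalities. □

Starting from $v^0=0$, apply Claim 6.2 repeatedly to obtain a Markov chain $v^0,\dots,v^J$. Each step increases the oscillation by at most $\delta p/4+20\varepsilon\le61\varepsilon$. So the oscillation stays below $1/16$, and the chain is well defined.

**The end-to-end difference falls.** Each step lowers $v(p)-v(0)$ by at least $\delta p/4-20\varepsilon\ge20\varepsilon$. Hence, on every sample path,
$$-\sum_ed_e(v^J)\ge20\varepsilon J\ge\frac1{100}. \tag{9}$$

**The difference across each link falls little.** Fix $e$, and say that level $l$ is *reached* when $d_e\le-50\varepsilon l$. Level $0$ is reached at time $0$. Levels with $50\varepsilon l>1/16$ are never reached.

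A step lowers $d_e$ by at most $\delta/4+20\varepsilon\le21\varepsilon$. So, by (8), $Z_{e,l}\ge0.8$ when level $l$ is first reached. Let $\nu$ be the conditional probability of then reaching level $l+1$ by time $J$. Optional stopping, Claim 6.2 and (8) give
$$0.8-0.01\le0.15\,\nu+1.05\,(1-\nu),$$
so $\nu<1/2$. Level $l$ is therefore reached with probability at most $2^{-l}$, and
$$\mathbb E[-d_e(v^J)]\le50\varepsilon\sum_{l\ge0}2^{-l}=100\varepsilon .$$

Summing over $e$ and using (9),
$$\frac1{100}\le100\,\varepsilon p\le\frac{16400\,\varepsilon^2}{\delta}=0.0041,$$
a contradiction. This proves Theorem 3. ∎
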